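# A One-Pass Algorithm for Finding Minimal Unions of Tree Pattern Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree pattern is a first-order term, and its language consists of its ground instances. Fix a positive integer $k$ and an alphabet with more than $k$ symbols. Arimura, Shinohara and Otsuki proved that a minimal union of at most $k$ tree pattern languages containing a given finite set of trees can be found in polynomial time. They deduced that these unions are consistently and conservatively identifiable in the limit from positive data with polynomial update time. We give a short, self-contained proof of both results under the same assumptions. Our algorithm makes one pass through a list of constraints computed from the sample, and imposes each constraint if it can. It takes $O(n^{2k+2})$ steps on a sample of size $n$.

## 1 Introduction

A learner who sees only positive examples has reason to choose a smallest hypothesis that explains them. When the hypothesis is a single tree pattern, the best choice is the least generalization of Plotkin [Plo70] and Reynolds [Rey70]. For instance, the trees

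$$f(a,a),\quad f(a,b),\quad f(b,b)$$

have the least generalization $f(x,y)$. When two patterns are allowed, there is no longer a least hypothesis. The sets

$$\{f(x,x),\,f(a,b)\},\qquad \{f(a,x),\,f(b,b)\},\qquad \{f(x,b),\,f(a,a)\}$$

define three different minimal unions containing these trees.

Arimura, Shinohara and Otsuki [ASO93], extending their work on two patterns [ASO92], showed how to find a minimal union of at most $k$ patterns in polynomial time, provided that $k$ is fixed and the alphabet has more than $k$ symbols. They search for an irredundant cover with exactly $k$ members by unifying maximal consistent patterns. They then tighten this cover into a normal form and prove that normal forms are minimal. If the search fails, they recurse on $k$. Their time bound is $n^{O(k^2)}$, and their inference result uses Wright's theorem on finite elasticity [Wri89].

The closest later proof known to us is in their general framework [ASO94]. It alternately tightens a cover and divides its members with a refinement operator, and it characterizes minimal covers by the impossibility of these operations. (This summary is from memory, and nothing below depends on it.) Refinement operators for unions are studied further in [OOO+17].

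Our proof needs no characterization of minimal covers. We compute a short list of patterns from the sample. For each $k$-tuple from this list, we try once to shrink the current cover into the union of the tuple. Suppose that a smaller cover of the sample omitted a tree $w$ of the final union. Then some tuple would contain that cover and omit $w$. The attempt for this tuple would have succeeded, and $w$ would already be gone. This argument replaces irredundant covers, normal forms, refinement operators, division and the recursion on $k$. Termination is immediate because the list is fixed in advance.

The pass and its correctness proof are the contribution of this paper. The supporting ideas come from earlier work:

- The counting in Lemma 2 follows the sketch of Proposition 12 in [ASO93], which is credited there to [ASO92]. We complete it with an identity for anti-unification.
- The two shapes of patterns in Section 5 appear in Lemma 19 of [ASO93], also credited to [ASO92].
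- Our tuples are analogous to the clauses that arise when a $k$-term DNF formula is rewritten as a $k$-CNF formula, as in Pitt and Valiant [PV88].
- The inference machine is Angluin's [Ang80]. Proving convergence by finite characteristic sets is also a known method; see [SMZ98] and, for unions of tree patterns, [NS06].

None of these results is assumed. Section 2 fixes notation and proves what we need about anti-unification. Section 3 proves compactness. Section 4 gives the algorithm and the two main results, and Section 5 constructs the list of patterns.

## 2 Preliminaries

### 2.1 Tree pattern languages

Let $\Sigma$ be a finite ranked alphabet. A *tree pattern*, or *pattern*, is a term built from $\Sigma$ and variables. A *tree* is a pattern without variables. We assume that $\Sigma$ contains a constant, since otherwise there are no trees. Nodes are named by strings of positive integers, and every node counts as its own ancestor. We write $p(\alpha)$ for the label of $p$ at the node $\alpha$, $p/\alpha$ for the subterm there, and $|p|$ for the number of nodes of $p$. The cardinality of a set $A$ is $\sharp A$.

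We write $q\le p$ if $q=p\theta$ for some substitution $\theta$. The *language* $L(p)$ is the set of trees $w\le p$. Thus $q\le p$ implies $L(q)\subseteq L(p)$. For a set $P$ of patterns, let $L(P)=\bigcup_{p\in P}L(p)$.

A *sample* is a nonempty finite set $S$ of trees, and its size is $\|S\|=\sum_{s\in S}|s|$. Running times count operations on symbols and pointers. Direct matching decides whether $w\in L(p)$ in $O(|p|+|w|)$ steps.

The *anti-unifier* of trees $w_1,\dots,w_m$ ($m\ge1$) is defined recursively. If all the $w_j$ have the same root label $f$, of arity $r\ge0$, then

$$\lambda(w_1,\dots,w_m)=f\big(\lambda(w_1/1,\dots,w_m/1),\ \dots,\ \lambda(w_1/r,\dots,w_m/r)\big).$$

Otherwise $\lambda(w_1,\dots,w_m)$ is a variable $x_{w_1,\dots,w_m}$, where different tuples receive different variables. The following facts are classical [Plo70, Rey70].

**Lemma 1.** Let $w_1,\dots,w_m$ be trees.

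1. $w_j\le\lambda(w_1,\dots,w_m)$ for every $j$.
2. If $w_j=p\theta_j$ for every $j$, then $\lambda(w_1,\dots,w_m)=p\sigma$, where $x\sigma=\lambda(x\theta_1,\dots,x\theta_m)$ for each variable $x$ of $p$.

*Proof.* (1) By induction along the recursion, the substitution $x_{u_1,\dots,u_m}\mapsto u_j$ takes $\lambda(w_1,\dots,w_m)$ to $w_j$.

(2) We use induction on $p$. If $p$ is a variable, the claim is the definition of $\sigma$. If $p=f(p_1,\dots,p_r)$, then every $w_j$ has root label $f$ and $w_j/i=p_i\theta_j$. Hence $\lambda(w_1,\dots,w_m)=f(p_1\sigma,\dots,p_r\sigma)=p\sigma$. $\square$

For a sample $T=\{w_1,\dots,w_m\}$, listed in any order, put $lca(T)=\lambda(w_1,\dots,w_m)$. By Lemma 1,

$$T\subseteq L(p)\quad\Longrightarrow\quad T\subseteq L(lca(T))\subseteq L(p). \tag{1}$$

The pattern $lca(T)$ has at most $|w_1|$ nodes. It is computed in $O(\|T\|^2)$ steps by following the recursion and comparing the tuples that name variables.

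### 2.2 Inductive inference from positive data

A *positive presentation* of a nonempty language is an infinite sequence whose set of entries is that language. An *inference machine* reads such a sequence and outputs a conjecture after each entry. Here a conjecture is a set of at most $k$ patterns. The machine *identifies* the language *in the limit* if, on every positive presentation, its conjectures are eventually equal to one set that defines the language.

The machine is *consistent* if the language of each conjecture contains all the examples read so far. It is *conservative* if it abandons a conjecture only when an example falls outside its language. As in [ASO93], a class is *polynomial time inferable from positive data* if some consistent and conservative machine identifies each of its nonempty members in the limit, and computes each conjecture in time polynomial in the total size of the examples read.

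## 3 Unions of tree pattern languages

From now on, $k\ge1$ is fixed and $\sharp\Sigma>k$. In this section we show that a union of at most $k$ pattern languages contains $L(q)$ only if one of its members does. This property is called *compactness with respect to containment*. In fact, it is enough for the union to contain a certain finite part of $L(q)$.

Fix trees $t_0,\dots,t_k$ with pairwise different root labels. They are obtained from $k+1$ symbols by filling all argument places with a constant. For a pattern $q$, let $\Theta_q$ be the set of all maps from the variables of $q$ to $\{t_0,\dots,t_k\}$, and let

$$F(q)=\{q\theta\mid\theta\in\Theta_q\}.$$

This is a nonempty finite subset of $L(q)$.

**Lemma 2.** Assume that $\sharp\Sigma>k$. If $P$ is a set of at most $k$ patterns and $F(q)\subseteq L(P)$, then $L(q)\subseteq L(p)$ for some $p\in P$.

*Proof.* Some $p\in P$ satisfies $q\theta\in L(p)$ for at least a fraction $1/k$ of the maps $\theta\in\Theta_q$. Call these maps $\theta_1,\dots,\theta_m$. Applying Lemma 1(2) to $q$ and to $p$ gives

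$$q\sigma=\lambda(q\theta_1,\dots,q\theta_m)\le p,\qquad\text{where } x\sigma=\lambda(x\theta_1,\dots,x\theta_m).$$

Consider a condition of the form $x\theta=t_i$, or of the form $x\theta=y\theta$ with $x\ne y$, on the variables of $q$. It holds for exactly a fraction $1/(k+1)$ of $\Theta_q$, so it cannot hold for all of $\theta_1,\dots,\theta_m$. The first form shows that each tuple $(x\theta_1,\dots,x\theta_m)$ contains two different root labels, so $x\sigma$ is a variable. The second shows that different variables give different tuples. Thus $\sigma$ merely renames the variables of $q$, and $q\le q\sigma\le p$. $\square$

## 4 Finding a minimal union

In this section we present the algorithm, prove it correct, and apply it to inference.

**Definition 1.** A *$k$-minimal multiple generalization* (*$k$-mmg*) of $S$ is a set $P$ of at most $k$ patterns such that $S\subseteq L(P)$ and no set $Q$ of at most $k$ patterns satisfies $S\subseteq L(Q)\subsetneq L(P)$.

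Nothing is lost by requiring samples to be nonempty. For $S=\emptyset$ the answer is $\emptyset$, or a single constant if empty unions are excluded.

The algorithm uses a list of patterns with the following property, proved in Section 5.

**Lemma 3.** From a sample $S$ of size $n$, one can compute in $O(n^3)$ steps a set $E(S)$ of at most $n^2$ patterns, each of size at most $n$, with the following property. For every pattern $q$ with $S\cap L(q)\neq\emptyset$ and every tree $w\notin L(q)$, some $e\in E(S)$ satisfies

$$L(q)\subseteq L(e)\quad\text{and}\quad w\notin L(e).$$

The algorithm is shown in Figure 1. Tuples may contain repetitions. The order in Line 2 and the choice in Line 3 are arbitrary. We call an iteration of the loop a *round*, and say that it *succeeds* if Line 4 is executed.

```
procedure ONE-PASS(S);
  input:  a sample S;
  output: a k-mmg of S;
begin
1   P := {x};                                 /* a single variable */
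2   for each (e_1, ..., e_k) in E(S)^k do
3     if, for some (p_1, ..., p_k) in P^k, the sets
          S_i = S ∩ L(p_i) ∩ L(e_i)   (i = 1, ..., k)   cover S
4     then P := { lca(S_i) | S_i ≠ ∅ };
5   return P;
end.
```

Figure 1: Computing a $k$-mmg in one pass.

**Theorem 4.** Let $k\ge1$ be fixed and assume that $\sharp\Sigma>k$. For every sample $S$ of size $n$, ONE-PASS computes a $k$-mmg of $S$ in $O(n^{2k+2})$ steps.

*Proof.* By (1), every nonempty $S_i$ in Line 4 satisfies

$$S_i\subseteq L(lca(S_i))\subseteq L(p_i)\cap L(e_i).$$

This has three consequences:

- (a) $\sharp P\le k$ and $S\subseteq L(P)$ at all times.
- (b) $L(P)$ never grows.
- (c) After a successful round for $(e_1,\dots,e_k)$, we have $L(P)\subseteq L(e_1)\cup\dots\cup L(e_k)$.

Let $P^*$ be the output, and let $Q$ be a set of at most $k$ patterns with $S\subseteq L(Q)\subseteq L(P^*)$. Take any tree $w\notin L(Q)$. We show that $w\notin L(P^*)$.

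List the members of $Q$ whose languages meet $S$ as $q_1,\dots,q_k$, with repetitions if necessary. By Lemma 3, there are $e_i\in E(S)$ with $L(q_i)\subseteq L(e_i)$ and $w\notin L(e_i)$. Let $P$ be the current set at the start of the round for $(e_1,\dots,e_k)$. By (b), we have $L(q_i)\subseteq L(P^*)\subseteq L(P)$. So Lemma 2 gives $p_i\in P$ with $L(q_i)\subseteq L(p_i)$. Therefore

$$S\subseteq\bigcup_{i=1}^k L(q_i)\subseteq\bigcup_{i=1}^k\big(L(p_i)\cap L(e_i)\big),$$

and the round succeeds. Whichever tuple it chooses in Line 3, $w$ is outside the current union afterwards by (c), and it stays outside by (b). Hence $L(P^*)=L(Q)$. Together with (a), this shows that $P^*$ is a $k$-mmg of $S$.

There are at most $n^{2k}$ rounds. Each tests at most $k^k$ tuples and computes at most $k$ anti-unifiers. All patterns involved have size at most $n$, so for fixed $k$ a round takes $O(n^2)$ steps. $\square$

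Theorem 4 gives Theorem 17 of [ASO93]. The next statement is Corollary 18 there.

**Corollary 5.** Let $k\ge1$ be fixed and assume that $\sharp\Sigma>k$. The class of unions of at most $k$ tree pattern languages over $\Sigma$ is polynomial time inferable from positive data.

*Proof.* The machine runs ONE-PASS on the first example. Afterwards it keeps its conjecture if the new example belongs to its language, and otherwise runs ONE-PASS on all the examples read. It is consistent and conservative, and it updates in polynomial time by Theorem 4.

Let $L(Q)$ be the target, with $\sharp Q\le k$. At some stage the whole finite set $\bigcup_{q\in Q}F(q)$ has been read. Let $P$ be the conjecture at this stage. Consistency and Lemma 2 give $L(Q)\subseteq L(P)$, so $P$ is never abandoned. Moreover, $P$ was computed as a $k$-mmg of some sample $S\subseteq L(Q)$. Since $S\subseteq L(Q)\subseteq L(P)$, minimality gives $L(P)=L(Q)$. $\square$

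## 5 Finding separating tree patterns

It remains to prove Lemma 3. A tree fails to match a pattern either because a label is wrong or because two subtrees that should be equal are different. The set $E(S)$ contains patterns that detect each kind of failure.

A tree $u$ *agrees* with a tree $s$ at a node $\gamma$ of $s$ if $\gamma$ is also a node of $u$ and $u(\gamma)=s(\gamma)$. Let $D$ be a set of nodes of $s$ closed under taking ancestors. To *prune $s$ to $D$* is to replace each maximal subtree outside $D$ by a variable of its own. The language of the result consists of the trees that agree with $s$ on $D$. We use two kinds of patterns.

1. For a node $\alpha$ of $s$, let $s[\alpha]$ be $s$ pruned to the ancestors of $\alpha$, including $\alpha$ itself.
2. Let $\alpha\ne\beta$ be nodes with $s/\alpha=s/\beta$, so that neither is an ancestor of the other. Prune $s$ to the nodes that are proper ancestors of $\alpha$ or of $\beta$, and identify the variables at $\alpha$ and $\beta$. Call the result $s[\alpha,\beta]$. Its language consists of the trees $u$ that agree with $s$ at these proper ancestors and satisfy $u/\alpha=u/\beta$.

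For instance, if $s=f(f(a,b),a)$, then $s[12]=f(f(x,b),y)$ and $s[11,2]=f(f(x,y),x)$.

*Proof of Lemma 3.* Let $E(S)$ consist of all the patterns $s[\alpha]$ and $s[\alpha,\beta]$ with $s\in S$. Each $s$ contributes at most $|s|^2$ candidates. Each candidate is checked and built in $O(|s|)$ steps and has size at most $|s|$. This gives the stated bounds.

Take $s\in S\cap L(q)$ and $w\notin L(q)$. Let $D$ be the set of nodes at which $q$ has a symbol of $\Sigma$. It contains all proper ancestors of all nodes of $q$, and every tree in $L(q)$ agrees with $s$ on $D$.

Suppose that $w$ does not agree with $s$ at some $\alpha\in D$. Then $L(s[\alpha])$ contains $L(q)$ and omits $w$.

Otherwise $w$ arises from $q$ by replacing each occurrence of a variable with a tree. Since $w\notin L(q)$, some variable has two occurrences $\alpha,\beta$ with $w/\alpha\ne w/\beta$. Every $u\in L(q)$, including $s$, satisfies $u/\alpha=u/\beta$. Hence $s[\alpha,\beta]$ is defined, and its language contains $L(q)$ and omits $w$. $\square$

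## 6 Discussion

The proof of Theorem 4 uses three properties of tree patterns: least generalizations exist, unions are compact, and a short list of patterns detects every failure to match a pattern that meets the sample. The initial set $\{x\}$ plays no special role. If the algorithm starts from any set $P_0$ of at most $k$ patterns with $S\subseteq L(P_0)$, the same proof shows that it returns a $k$-mmg whose language lies inside $L(P_0)$.

The assumption $\sharp\Sigma>k$ is the one made in [ASO93], and it enters only through Lemma 2. That lemma fails when $\sharp\Sigma\le k$, apart from the case of a single symbol, because $L(x)$ is the union of the languages $L(f(x_1,\dots,x_r))$ for $f\in\Sigma$. We make no claim about minimal unions over such alphabets, or about polynomial time when $k$ is part of the input.
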